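# Beating the $1/\sqrt{k}$ Nash Gap of Mean-Field Subsampling Is NP-Hard in Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand and Karmarkar study a cooperative Markov game in which a memoryless global agent polls $k$ of $n$ memoryless local agents, and they target an $\tilde O(1/\sqrt k)$-approximate Nash equilibrium. For any given initial distribution an exact equilibrium exists, so one might hope for a faster rate. We show that the obstacle is computational.

Let $H=1/(1-\gamma)\ge2$ be the effective horizon, $L=\min\{|\mathcal S_l|,\ln|\mathcal A_g|\}$, and $\eta_k=H^2\sqrt{L/(2k)}$. One subsampled best response to an arbitrary local policy leaves a gap of at most $\eta_k$ for the global agent and $\eta_k+Hm/n$ for any $m$ local agents. We prove NP-hardness close to both terms, with all parameters fixed except the number of global states. If $|\mathcal S_l|\ge4$ and $n\gtrsim H^2k^3$, then $\min\{H,\eta_k\}$ can be improved by at most a factor $O(1+(\ln H)/L)$. For sufficiently large alphabets, polls and populations, the factor is at most $(1+\gamma)^2/\gamma^3+o(1)$, which tends to $4$ as $\gamma\to1$. For large alphabets and populations and $k\ge2$, a small global gap cannot be combined with a local gap below $(\gamma^4-o(1))Hm/n$. In particular, in the two-player game against a shared local policy, no polynomial-time algorithm has a Nash gap that vanishes with $k$, unless P = NP.

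## 1 Introduction

A dispatcher, a grid operator or a federated server can usually query only a few of the devices it coordinates. Anand and Karmarkar [1] model this with one global agent that polls $k$ of $n$ local agents at each step. Each local agent sees only its own state and the global state. Their algorithm `ALTERNATING-MARL` alternates a subsampled global best response (`G-LEARN`) with a local one (`L-LEARN`). Its stated Nash gap is $\tilde O(H^2/\sqrt k)$, where $H=1/(1-\gamma)$.

The rate looks like sampling error, but sampling error does not explain it. A Nash gap compares a policy with deviations that poll the same number of agents. The game is cooperative, so for a given initial distribution the best feasible profile has gap zero, even when $k=1$. This leads to our question: *how small a Nash gap can be reached efficiently?*

**Contributions.** We locate the threshold between polynomial time and NP-hardness. As in [1], all policies are memoryless. Running time is measured in the number of global states, and it may depend arbitrarily on the other parameters. Let $A=|\mathcal A_g|$, $d=|\mathcal S_l|$, and

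$$L=\min\{d,\ln A\},\qquad \eta_k=H^2\sqrt{\frac{L}{2k}} .$$

Our baseline is one exact run of `G-LEARN` against an arbitrary local policy. It has global gap at most $\eta_k$, and no $m$ local agents can gain more than $\eta_k+Hm/n$ (Theorem 4.1). The main results are three lower bounds.

1. **The rate.** For $\gamma\ge1/2$, $d\ge4$, $A\ge2$, every $k$ and $n\ge CH^2k^3$, a global gap of $c\min\{H,\eta_k/(1+(\ln H)/L)\}$ is NP-hard to reach (Theorem 4.2). This matches the baseline up to an absolute constant when $L\ge\ln H$, and up to $O(\ln H)$ always.
2. **The constant.** When $A$, $k/\ln A$ and $n/k^3$ are large and $d\ge2A$, hardness extends to $(1-o(1))\frac{\gamma^3}{(1+\gamma)^2}\eta_k$. If local agents may also be affected by the global action and by common noise, it extends to $(1-o(1))\gamma\eta_k$ (Theorem 4.3). In that variant, the leading constant of the baseline is optimal as $\gamma\to1$.
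3. **The local agents.** For $k\ge2$ and large alphabets and populations, it is NP-hard to combine a small constant global gap with a gain of at most $(1-o(1))\gamma^4Hm/n$ for coalitions of size $m$ (Theorem 4.4).

The third result separates the two equilibrium notions used in [1]. Against a single deviating agent, the $1/\sqrt k$ rate needs no alternation. Against a change of the shared local policy, no vanishing rate is possible in polynomial time unless P = NP.

### 1.1 Related Work

**Mean-field subsampling.** Upper bounds of order $1/\sqrt k$ appear in [2] for passive local agents, in [3] for controlled ones, in [4] for graphon interactions, and in [1] for the game studied here. The global part of our baseline is the bound of [1, 2] with an explicit constant. We know of no earlier hardness result for the Nash gap in this model.

**Memoryless policies and imperfect recall.** Optimizing a memoryless policy in a POMDP is NP-hard [5, 7], and deterministic memoryless policies are hard to approximate [6]. Related hardness holds for games with imperfect recall [8] or bounded memory [9]. Golowich, Moitra and Rohatgi [10] show that planning stays hard when observations are weakly informative. These results do not give a threshold in $k$. In our model the poll estimates the entire hidden mean field, so a reduction must control what every possible use of the poll can reveal.

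**Threats.** Littman and Stone [15] use punishments to compute equilibria of repeated games efficiently. A global agent can likewise punish local deviations that show up in its poll. Hardness of a local best response therefore does not by itself imply hardness of equilibrium.

**Tools.** We reduce from Label Cover [11, 12, 13], and use the theorem of Minzer and Zheng [14] for the leading constant. We also use likelihood-ratio arguments from signal detection [19], Shamir's secret sharing [16], the upward bias of sampled optimization [18], and the stability of the exponential mechanism [17].

## 2 Preliminaries

We follow the model of [1]. The state is $s=(s_g,s_1,\dots,s_n)$, and it starts from a distribution $\rho$. Its components move independently according to

$$s_g'\sim P_g(\cdot\mid s_g,a_g),\qquad s_i'\sim P_l(\cdot\mid s_i,s_g,a_i).$$

All agents receive $r_g(s_g,a_g)+\frac1n\sum_i r_l(s_i,s_g,a_i)$, discounted by $\gamma\in(0,1)$.

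**Assumption 2.1.** All spaces are finite, $A\ge2$, and $r_g,r_l\in[0,1]$. All data, including $\gamma$, are rational.

**Information constraints and policy classes.** At each step a fresh uniform $k$-subset $\Delta\subseteq[n]$ is drawn. The *poll* is the multiset $s_\Delta$. A global policy is a kernel $\pi_g(a_g\mid s_g,s_\Delta)$, and a local policy is a kernel $\pi_i(a_i\mid s_i,s_g)$. A profile $\pi=(\pi_g,\pi_1,\dots,\pi_n)$ has value $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$.

**Definition 2.2 (Nash gaps).** $\mathrm{Gap}_g(\pi)$ is the largest increase in $J$ obtainable by changing $\pi_g$. For $1\le m\le n$, $\mathrm{Gap}_m(\pi)$ is the largest increase obtainable by changing the policies of at most $m$ local agents. We call $\pi$ an *$(\epsilon_g,\epsilon_l,m)$-equilibrium* if $\mathrm{Gap}_g(\pi)\le\epsilon_g$ and $\mathrm{Gap}_m(\pi)\le\epsilon_l$.

Definition 2.4 of [1] is the case $m=1$ and $\epsilon_g=\epsilon_l$. In the *two-player game* of [1], the local agents share one policy and deviate to a new one together.

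The set of profiles is compact and $J$ is continuous. A maximizer of $J$ is therefore an exact equilibrium for every $m$, and a maximizer over shared profiles is an exact equilibrium of the two-player game. A guarantee at every initial state implies one for every $\rho$, so our lower bounds also cover that stronger requirement.

**Computational model.** The parameters $\gamma,k,n,m,d,A,|\mathcal A_l|$ are fixed. The input lists the kernels, the rewards and $\rho$, and the output lists the policies. We call a task *NP-hard* if a polynomial-time algorithm for it implies P = NP. A simulator can be built from the input, so our reductions also exclude randomized polynomial-time learners unless NP $\subseteq$ BPP.

**The common-noise variant.** One statement concerns a larger model. At each step an unobserved variable $W$ is drawn from a law depending on $(s_g,a_g)$, and $W$ determines $s_g'$. The local kernel may depend on $(a_g,W)$, and $r_l$ may depend on $a_g$. Local transitions are independent given $W$. We use this variant only where we say so.

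**Label Cover.** An instance is a bipartite multigraph $(U,V,E)$ with alphabets $\Sigma_U,\Sigma_V$ and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\phi_e(\sigma(u))=\sigma(v)$. We write $\mathrm{val}$ for the largest fraction of edges that one labeling satisfies. Randomized labelings do no better in expectation.

## 3 Approach: Hiding Label Cover in the Population

### 3.1 Overview of Approach

**The global agent.** A memoryless agent that is asked about $u$ and later about $v$ behaves like two separated provers. To compare its answers, we store the first one in the population. The stored signal must have strength about $\sqrt{L/k}$ or less, or the poll will reveal it. One such test is worth only about $H\sqrt{L/k}$.

We gain another factor $H$ by letting the signal accumulate. A consistent answer preserves it, an inconsistent answer shrinks it, and every round adds a small drift. A satisfying labeling accumulates the drift for about $H$ rounds without using the poll. If no good labeling exists, the signal is unlikely to grow strong enough to be read.

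**The local agents.** Here the two provers are one local agent at two times, and its first answer is masked by a shared secret. To defeat threats, we make a random number of agents *idle*. An agent that answers correctly becomes indistinguishable from an idle one. The law of the number of idle agents is smooth, so a threat strong enough to deter deviations is also triggered often when nobody deviates. A nearly optimal global policy cannot afford it.

### 3.2 Description of the Constructions

**Construction 1 (global agent).** Fix a Label Cover instance, vectors $\chi_b\in\{\pm1\}^D$ for $b\in\Sigma_V$, a rational drift $\delta\in(0,1/2]$, and one of two modes, *independent* or *chained*.

Local states are pairs $(j,y)\in[D]\times\{\pm1\}$, initially independent and uniform. Local actions have no effect, and $r_g=0$. Let $v_0$ be the right end of a uniform edge. Round $t=0,1,\dots$ runs as follows.

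1. *Question.* Nature draws an edge $f_t$, with left end $u_t$. It is uniform in $E$ in the independent mode, and uniform among the edges at $v_t$ in the chained mode. The round begins in global state $(v_t,f_t)$.
2. *Answer ($h$ time steps).* The global agent plays a word of $h$ actions, and the global state records the prefix played so far. Local states stay fixed and earn nothing. The word determines labels $a_t\in\Sigma_U$ and $\hat b_t\in\Sigma_V$.
   - In the independent mode $h=4$, and a fixed surjection maps words to pairs $(a_t,\hat b_t)$.
   - In the chained mode $h=1$, a fixed surjection maps actions to labels $a_t$, and $\hat b_t=\phi_{f_t}(a_t)$.
3. *Update (one time step).* Nature draws a uniform edge $e_t=(u_t,v_{t+1})$ at $u_t$ and sets $b_{t+1}=\phi_{e_t}(a_t)$. The global state becomes $(\hat b_t,b_{t+1},v_{t+1})$, where the global action is ignored. An agent in state $(j,y)$ earns $(1+z)/2$, where $z=y\chi_{\hat b_t}(j)$. Then $z$ is replaced by $+1$ with probability $\delta$, a fresh uniform $j'$ is drawn, and the agent moves to $(j',z\chi_{b_{t+1}}(j'))$.

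Round $t\ge1$ is a *hit* if $\hat b_t=b_t$, and a *miss* otherwise. Round $0$ counts as a miss. The label $b_t$ has left the global state by the time $\hat b_t$ is chosen.

**Construction 2 (local agents).** Fix a Label Cover instance whose alphabet $\Sigma_V$ is a finite field $\mathbb F$, and an integer $r\ge2$.

Let $\theta=0$ with probability $1/r$, and otherwise let $\theta$ have density $r\theta^{r-1}$ on $[0,1]$. Given $\theta$, each local agent independently starts *active* with probability $\theta$, and *idle* otherwise. Independently, the global state starts at the left end $u$ of a uniform edge.

- *Time 0.* Each active agent $i$ chooses $a_i\in\Sigma_U$ and stores it. The global state moves to $(e,p)$, where $e=(u,v)$ is a uniform edge at $u$ and $p:\mathbb F\to\mathbb F$ is a uniform affine function.
- *Time 1.* Each agent receives uniform distinct $X_i,X_i'\in\mathbb F$. Its new state consists of its type and two points $(X_i,p(X_i))$ and $(X_i',Y_i)$. Here $Y_i=p(X_i')$ if it is idle, and $Y_i=p(X_i')+\phi_e(a_i)$ if it is active. The global state moves to $v$.
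- *Time 2.* Each active agent chooses $b_i\in\mathbb F$, and $Y_i$ is replaced by $Y_i-b_i$. Types are erased, and local states never change again. The global state moves to a fixed state $*$.
- *Time 3.* The global agent names an affine function $\hat p$, which becomes an absorbing global state.

From time $4$ on, an agent earns $1$ per step if both of its points lie on the graph of $\hat p$. All other rewards are zero, and all other actions have no effect.

Both constructions have polynomial size. They can be padded with unreachable states and duplicate actions.

## 4 Theoretical Guarantees and Analysis

We start with the baseline. Let all local agents use one arbitrary policy. Let $Q_k(s_g,o,a)$, for $o\in\mathcal S_l^k$, be the global agent's optimal $Q$-function in the fully observed system with $k$ local agents. This is the function that `G-LEARN` estimates. It solves an MDP with at most $|\mathcal S_g|\min\{d^k,(k+1)^d\}$ states, so it can be computed in polynomial time.

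**Theorem 4.1 (Baseline).** *The following hold for all $k,m\le n$ and every $\rho$.*

*(a) The greedy policy of $Q_k$ gives $\mathrm{Gap}_g\le\eta_k$ and $\mathrm{Gap}_m\le\eta_k+Hm/n$. This also holds in the common-noise variant.*

*(b) Let $k\ge8\ln A$ and $\beta=\sqrt{2k\ln A}/H$. The policy $\pi_g(a\mid s_g,o)\propto e^{\beta Q_k(s_g,o,a)}$ gives*

$$\mathrm{Gap}_g\le H^2\sqrt{\frac{2\ln A}{k}},\qquad \mathrm{Gap}_m\le\big(H+11H^3\ln A\big)\frac mn .$$

We prove Theorem 4.1 in Appendix B. Rounding the probabilities in (b) to rationals changes the gaps by an arbitrarily small amount.

### 4.1 Hardness for the Global Agent

**Theorem 4.2 (The rate).** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1/2$, $k\ge1$, $A\ge2$, $d\ge4$ and $n\ge CH^2k^3$. It is NP-hard to find a profile with*

$$\mathrm{Gap}_g\le c\min\Big\{H,\ \frac{\eta_k}{1+(\ln H)/L}\Big\}.$$

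**Theorem 4.3 (The constant).** *For all $\gamma,\xi\in(0,1)$ there is $C=C(\gamma,\xi)$ with the following property. Let $A\ge C$, $d\ge2A$, $k\ge C\ln A$ and $n\ge Ck^3$. It is NP-hard to find a profile with*

$$\mathrm{Gap}_g\le(1-\xi)\frac{\gamma^3}{(1+\gamma)^2}\,\eta_k .$$

*In the common-noise variant, it is NP-hard to reach $\mathrm{Gap}_g\le(1-\xi)\gamma\,\eta_k$.*

We prove both theorems in Appendix C. They hold even when local agents have a single action. The deviation used in the proofs is deterministic and ignores the poll.

### 4.2 Hardness for the Local Agents

**Theorem 4.4 (Local deviations).** *For every $\xi\in(0,1)$ there are $c_\xi,C_\xi>0$ with the following property. Let $\gamma\in(0,1)$, $2\le k\le n$, $1\le m\le n$, and $n,d,A,|\mathcal A_l|\ge C_\xi$. It is NP-hard to find a profile with*

$$\mathrm{Gap}_g\le c_\xi\gamma^4H\qquad\text{and}\qquad\mathrm{Gap}_m\le(1-\xi)\gamma^4H\frac mn .$$

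*For $m=n$ this remains true in the two-player game.*

We prove Theorem 4.4 in Appendix D.

### 4.3 The Threshold

**Corollary 4.5.** *There are absolute constants $c,C>0$ such that the following hold whenever $\gamma\ge1/2$, $k\ge2$, $d,A,|\mathcal A_l|\ge C$ and $n\ge CH^2k^3$.*

*(i) An $(\epsilon,\epsilon,m)$-equilibrium can be found in polynomial time if $\epsilon\ge2\min\{H,\eta_k\}+Hm/n$. Finding one is NP-hard if*

$$\epsilon\le c\Big(\min\Big\{H,\frac{\eta_k}{1+(\ln H)/L}\Big\}+\frac{Hm}{n}\Big).$$

*(ii) There are $c',C'>0$, depending only on $\gamma$ and $A$, such that the following holds for $k\ge8\ln A$ and $\epsilon_g\le c'$. An $(\epsilon_g,\epsilon_l,m)$-equilibrium can be found in polynomial time if $\epsilon_g\ge C'/\sqrt k$ and $\epsilon_l\ge C'm/n$. Finding one is NP-hard if $\epsilon_g\le c'/\sqrt k$ or $\epsilon_l\le c'm/n$.*

*Proof.* The upper bounds follow from Theorem 4.1 and the fact that no gap exceeds $2H$. For hardness in (i), use Theorem 4.2 if the first summand is the larger one. Otherwise use Theorem 4.4 with $\xi=1/2$. The same two theorems give hardness in (ii). ∎

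**Remark 4.6 (Consequences for `ALTERNATING-MARL`).** The accuracy in Theorem 4.8 of [1] has order $H^2\sqrt{\ln(dAk)/k}$. For unilateral deviations, Corollary 4.5 shows that this order is optimal up to logarithms in large populations, whenever it is below the trivial order $H$.

For the two-player game, the same accuracy cannot be guaranteed in polynomial time unless NP $\subseteq$ BPP. Indeed, fix $\gamma$ and the alphabets, and take $k$ large in Theorem 4.4. The difficulty lies in `L-LEARN`. It restricts an episodic solver to policies that depend only on $(s_i,s_g)$, and guarantees for fully observed MDPs do not cover that restriction.

## 5 Conclusion

For memoryless policies and large populations, the $1/\sqrt k$ Nash gap of mean-field subsampling is a computational threshold. In the regimes of our theorems, a single subsampled best response is close to the best that polynomial time allows in the worst case, for both global and local deviations. Substantially better guarantees would need further structure or a different policy class.

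---

**Outline of the Appendices.**

- Appendix A states the two hardness theorems that we cite.
- Appendix B proves the baseline.
- Appendix C proves the lower bounds for the global agent.
- Appendix D proves the lower bound for the local agents.
- Appendix E describes what remains open.

## A Mathematical Background

**Theorem A.1 (PCP theorem with parallel repetition [11, 12]; see [13]).** *There is an absolute constant $c_0\in(0,1]$ such that, for every integer $\ell\ge1$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le e^{-4c_0\ell}$ for Label Cover with $|\Sigma_U|=7^\ell$ and $|\Sigma_V|=2^\ell$.*

**Theorem A.2 ([14, Theorem 1.3]).** *For every $\zeta>0$ and every sufficiently large power of two $R$, it is NP-hard to distinguish $\mathrm{val}\ge1-\zeta$ from $\mathrm{val}\le R^{-(1-\zeta)}$ for Label Cover with $|\Sigma_U|,|\Sigma_V|\le R$.*

In each theorem we call the first case YES and the second NO.

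## B Proof of the Baseline

The argument in [1, Appendix B] bounds $|Q_k-Q_n|$ by a multiple of the total variation distance between empirical distributions. That inequality can fail when $k\ne n$. For example, let all agents start in one state, toss fair coins, and be paid for matching a later guess of the global agent. The initial empirical distributions agree, but the optimal value depends on the number of agents. We therefore give a separate proof.

For a state $s$ of the $n$-agent system, define

$$\bar Q(s,a)=\mathbb E_\Delta Q_k(s_g,s_\Delta,a),\qquad \bar V(s)=\mathbb E_\Delta\max_aQ_k(s_g,s_\Delta,a).$$

**Lemma B.1.** *Changing one entry of $o$ changes $Q_k(s_g,o,a)$ by at most $H/k$. Moreover, for every $s$,*

$$\mathbb E_\Delta\max_a\big[Q_k(s_g,s_\Delta,a)-\bar Q(s,a)\big]\le H\sqrt{L/(2k)} .$$

*Proof.* Let $Q^{-i}$ be the optimal $Q$-function when the reward of agent $i$ is deleted. Agent $i$ affects no other transition or reward, so $Q^{-i}$ does not depend on $o_i$. Since $Q^{-i}\le Q_k\le Q^{-i}+H/k$, the first claim follows.

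Now reveal the members of $\Delta$ one at a time. Given two candidates for the next member, transposing them couples the completed samples so that they differ in at most one element. Each increment of the Doob martingale of $Q_k(s_g,s_\Delta,a)$ therefore lies in an interval of length $H/k$. Hoeffding's lemma gives

$$\mathbb E\,e^{\lambda(Q_k-\bar Q)}\le e^{\lambda^2H^2/(8k)}\quad\text{for all }\lambda .$$

Hence the expected maximum over $A$ actions is at most $H\sqrt{\ln A/(2k)}$.

For the bound in terms of $d$, let $\Delta'$ be an independent copy of $\Delta$. Let $F_\Delta$ and $F$ be the empirical distributions of the poll and the population. By symmetry of $Q_k$ and the first claim, the left side is at most

$$H\,\mathbb E\,\mathrm{TV}(F_\Delta,F_{\Delta'})\le\frac H2\sum_{z\in\mathcal S_l}\sqrt{2F(z)/k}\le H\sqrt{d/(2k)} .$$

Here we used $\operatorname{Var}F_\Delta(z)\le F(z)/k$ and Cauchy–Schwarz. ∎

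*Proof of Theorem 4.1.* Let $V^*$ be the optimal value of a fully informed global agent against the fixed local policy, and let $r(s,a)$ be the expected stage reward. The global agent and any $k$ local agents evolve as the $k$-agent system. Averaging its Bellman equation over $\Delta$ gives

$$\bar Q(s,a)=r(s,a)+\gamma\,\mathbb E[\bar V(s')\mid s,a].$$

Since $\bar V\ge\max_a\bar Q$, monotonicity of the Bellman operator gives $\bar V\ge V^*$.

Suppose that, at every poll, $\pi_g$ attains $\max_aQ_k$ to within $\iota$ in expectation. Put $\bar\pi(a\mid s)=\mathbb E_\Delta\pi_g(a\mid s_g,s_\Delta)$. By Lemma B.1,

$$\bar V(s)-\sum_a\bar\pi(a\mid s)\bar Q(s,a)\le\iota+H\sqrt{L/(2k)} .$$

Summing along the discounted trajectory gives

$$V^*-V^\pi\le\bar V-V^\pi\le H\iota+\eta_k.\tag{1}$$

*(a)* The greedy policy has $\iota=0$, so $\mathrm{Gap}_g\le\eta_k$. Let a set $\mathcal C$ of at most $m$ local agents deviate. Their own rewards contribute at most $Hm/n$. The remaining rewards are at most the fully informed optimum with the rewards of $\mathcal C$ deleted. That optimum does not depend on the policies of $\mathcal C$, and it is at most $V^*$. Thus (1) gives $\mathrm{Gap}_m\le\eta_k+Hm/n$. Every step so far applies unchanged in the common-noise variant.

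*(b)* The softmax policy has $\iota\le(\ln A)/\beta$. So (1) gives $V^*-V^\pi\le\epsilon:=H^2\sqrt{2\ln A/k}$.

Put $\vartheta=2\beta H/k=\sqrt{8\ln A/k}\le1$. By Lemma B.1, changing one entry of the poll changes each action probability by a factor of at most $e^\vartheta$. A uniform poll conditioned to contain $i$ can be obtained from a uniform poll by at most one swap. If $s$ and $\tilde s$ differ only on $\mathcal C$, it follows that

$$\bar\pi(a\mid s)-\bar\pi(a\mid\tilde s)\le\vartheta\,\mathbb E_\Delta\big[|\Delta\cap\mathcal C|\,\pi_g(a\mid s_g,s_\Delta)\big]\le e\vartheta\frac{km}{n}\,\bar\pi(a\mid s).\tag{2}$$

Let $\pi'$ be the profile after $\mathcal C$ deviates. Let $M$ be the maximum of $V^{\pi'}(\tilde s)-V^\pi(s)$ over all such pairs of states. Put $G(a)=V^*(s)-Q^\pi(s,a)\ge0$, so that $\sum_a\bar\pi(a\mid s)G(a)\le\epsilon$. Then

$$V^{\pi'}(\tilde s)-V^\pi(s)=\sum_a\bar\pi(a\mid\tilde s)\big[Q^{\pi'}(\tilde s,a)-Q^\pi(s,a)\big]+\sum_a\big[\bar\pi(a\mid s)-\bar\pi(a\mid\tilde s)\big]G(a).$$

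Coupling all transitions outside $\mathcal C$ bounds the first sum by $m/n+\gamma M$. By (2), the second is at most $e\vartheta k\epsilon\,m/n=4eH^2(\ln A)\,m/n$. Since $4e<11$, we get $M\le(H+11H^3\ln A)m/n$. ∎

## C Proofs of the Lower Bounds for the Global Agent

### C.1 Reduction to a Scalar Recursion

We analyze Construction 1 in an *ideal system* with infinitely many local agents. Each poll consists of $k$ agents never polled before, and the reward is that of one agent who is never polled. Let $J_\infty$ be its value.

**Lemma C.1.** *For every global policy, $|J-J_\infty|\le2H^3k^2/n$.*

*Proof.* The expected reward at time $t$ is that of a uniformly random agent $I$. Draw $I$ and the polled sets $\Delta_0,\dots,\Delta_t$ in advance. They fail to be pairwise disjoint with probability at most $(t+1)^2k^2/n$. Given that they are disjoint, the reward of $I$ at time $t$ has the same law as in the ideal system. Finally, $\sum_t\gamma^t(t+1)^2\le2H^3$. ∎

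Until we return to $J$, all probabilities refer to the ideal system. The *history* consists of the global states, actions, polls and edges drawn. Given the history, the agents not yet polled are independent and identically distributed.

Fix $b_0$ arbitrarily, and put

$$\kappa_t=\frac{\langle\chi_{b_t},\chi_{\hat b_t}\rangle}{D},\qquad x_0=0,\qquad x_{t+1}=\delta+(1-\delta)\kappa_tx_t.\tag{3}$$

**Lemma C.2.** *During the answer phase of round $t$, given the history, an unpolled agent has law*

$$\mu_t(j,y)=\frac{1+x_t\,y\,\chi_{b_t}(j)}{2D}.$$

*Consequently, with $\omega_t=\gamma^{(h+1)t+h}$,*

$$J_\infty=\frac12\sum_{t\ge0}\omega_t\big(1+\mathbb E[\kappa_tx_t]\big).\tag{4}$$

*Proof.* The claim holds at $t=0$. Under $\mu_t$, the bit $z=y\chi_{\hat b_t}(j)$ has mean $\kappa_tx_t$, which gives the reward of round $t$. After the drift, $z$ has mean $x_{t+1}$ and is independent of $j'$. So the next state has law $\mu_{t+1}$. ∎

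Let $\bar x_t=1-(1-\delta)^t$. By (3) and the Bonferroni inequalities,

$$|x_t|\le\bar x_t,\qquad t\delta-t^2\delta^2/2\le\bar x_t\le t\delta.\tag{5}$$

Given a labeling $\sigma$, the *honest policy* plays $a_t=\sigma(u_t)$. In the independent mode it also plays $\hat b_t=\sigma(v_t)$. In both modes, by induction, each $f_t$ and each $e_t$ is a uniform edge. If $\sigma$ satisfies $e_0,\dots,e_{t-1}$ and $f_1,\dots,f_t$, then rounds $1,\dots,t$ are hits and $\kappa_tx_t=\bar x_t$.

### C.2 Bounding What the Poll Reveals

Fix any global policy. In an answer phase it sees $K=hk$ local states $Z=((j_i,y_i))_{i\le K}$. Since it is memoryless, $\hat b_t$ is drawn from a kernel $\psi(\cdot\mid v_t,f_t,Z)$.

Let $\psi_0(\cdot\mid v,f)$ be the average of this kernel over uniform $Z$, and put $q_t=\psi_0(b_t\mid v_t,f_t)$. Thus $q_t$ is the probability of a hit if the polls were pure noise. Let $\mathcal F_t$ be the history just before $f_t$ is drawn. It determines $v_t$, $b_t$, $x_t$ and all earlier rounds.

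**Lemma C.3.** *Let $t\ge1$. In both modes, $\mathbb Eq_t\le\mathrm{val}$. In the independent mode, $\mathbb E[q_t\mid\mathcal F_{t-1}]\le\mathrm{val}$.*

*Proof.* The edge $e_{t-1}$ is uniform, and it is independent of $a_{t-1}$ given $u_{t-1}$. The edge $f_t$ is independent of the past given $v_t$. Label each $u$ by a sample from the law of $a_{t-1}$ given $u_{t-1}=u$. Independently, label each $v$ by a sample from $\mathbb E[\psi_0(\cdot\mid v,f_t)\mid v_t=v]$. The expected fraction of satisfied edges equals $\mathbb Eq_t$, and it is at most $\mathrm{val}$.

In the independent mode, $f_{t-1}$ is still uniform given $\mathcal F_{t-1}$. The same argument then applies conditionally. ∎

**Lemma C.4.** *Let $t\ge1$ and condition on $(\mathcal F_t,f_t)$. Let $\Lambda=\prod_{i\le K}(1+x_tz_i)$, where the $z_i\in\{\pm1\}$ are independent with mean $x_t$. Then, for every $M>0$,*

$$\Pr[\mathrm{hit}]\le\sqrt{q_t}\;e^{Kx_t^2/2}\qquad\text{and}\qquad\Pr[\mathrm{hit}]\le Mq_t+\Pr[\Lambda>M].$$

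*Proof.* Put $z_i=y_i\chi_{b_t}(j_i)$. By Lemma C.2, $\Lambda$ is the density of $Z$ with respect to the uniform law. Hence

$$\Pr[\mathrm{hit}]=\mathbb E_{\rm unif}\big[\Lambda\,\psi(b_t\mid v_t,f_t,Z)\big].$$

The first bound follows from Cauchy–Schwarz, since $\psi^2\le\psi$ and $\mathbb E_{\rm unif}\Lambda^2=(1+x_t^2)^K$. For the second, split the expectation according to whether $\Lambda\le M$. ∎

### C.3 Proof of Theorem 4.2

**Parameters.** Apply Theorem A.1 with $\ell=\max\{1,\lfloor L/24\rfloor\}$, so that $\ell\ge L/48$. Use the independent mode. The required surjection exists because $A\ge2^\ell$, and hence $A^4\ge14^\ell$.

We need vectors with $|\langle\chi_b,\chi_{b'}\rangle|\le D/2$ for $b\ne b'$, and with $2D\le d$. For $\ell=1$, take $(1,1)$ and $(1,-1)$. For $\ell\ge2$, take $D=12\ell$. Uniformly random vectors then fail with probability at most $4^\ell e^{-D/8}<1$, by Hoeffding's inequality.

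Set

$$\lambda=c_0\ell,\quad c_1=\frac{1-e^{-c_0}}2,\quad T=\lceil H\rceil,\quad w=\Big\lceil\frac{\ln(T/c_1)}{\lambda}\Big\rceil,\quad x_*=\sqrt{\frac{\lambda}{2k}} .$$

Let $\delta$ be the largest power of $1/2$ that is at most $\min\{1/T,\ x_*/(4w)\}$. Put $J^\star=\frac12\sum_t\omega_t(1+\bar x_t)$.

**YES case.** The honest policy has $J_\infty=J^\star$.

**NO case.** Fix any policy. For $t\ge1$, let $B_t$ be the event that round $t$ is a hit and $|x_t|\le x_*$. Here $K=4k$, so $Kx_*^2/2=\lambda$. Lemmas C.3 and C.4 and Jensen's inequality give

$$\Pr[B_t\mid\mathcal F_{t-1}]\le e^{-2\lambda}e^{\lambda}=e^{-\lambda}.\tag{6}$$

The event $B_{t-2}$ is determined by $\mathcal F_{t-1}$. Therefore, for every $i\ge1$,

$$\Pr[B_i\cap B_{i+2}\cap\dots\cap B_{i+2w-2}]\le e^{-\lambda w}\le c_1/T.\tag{7}$$

We claim that $|x_t|\le4w\delta\le x_*$ unless the rounds before $t$ contain $2w$ consecutive hits. By (3), a hit raises $|x|$ by at most $\delta$, and a miss sends it to at most $|x|/2+\delta$. After round $0$ it equals $\delta$. Suppose it is at most $(2w+1)\delta$ just after a miss. Then at most $2w-1$ hits keep it at most $4w\delta$, and the next miss returns it to at most $(2w+1)\delta$. This proves the claim.

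Now suppose $|x_t|>x_*$ for some $t\le T$. Consider the first run of $2w$ consecutive hits, which starts at some $i\in[1,T]$. By the claim, $|x|\le x_*$ at each round of this run, so the event in (7) occurs. A union bound gives $\Pr[|x_t|>x_*]\le c_1$.

Together with (6), each round $1\le t\le T$ is a hit with probability at most $e^{-c_0}+c_1=1-c_1$. We always have $\kappa_tx_t\le\bar x_t$, and on a miss $\kappa_tx_t\le\bar x_t/2$. By (4),

$$J^\star-J_\infty\ge\frac{c_1}4\sum_{t=1}^T\omega_t\bar x_t .$$

Since $H\ge2$, we have $\gamma^H\ge1/4$ and $5T+4\le10H$. So $\omega_t\ge4^{-10}$ for $t\le T$. Also $\bar x_t\ge t\delta/2$ for $t\le T$, by (5). Thus

$$J_\infty\le J^\star-\Gamma,\qquad\text{where }\Gamma=4^{-12}c_1H^2\delta .$$

**Conclusion.** Since $\ell\ge L/48$, we have $w=O(1+(\ln H)/L)$ and $x_*=\Omega(\sqrt{L/k})$, with absolute constants. Hence

$$\Gamma=\Omega\Big(\min\Big\{H,\frac{\eta_k}{1+(\ln H)/L}\Big\}\Big).$$

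In particular $\Gamma=\Omega(H/\sqrt k)$, because $L\ge\ln2$. For $n\ge CH^2k^3$ with $C$ large, Lemma C.1 gives $|J-J_\infty|\le\Gamma/4$.

A policy with $\mathrm{Gap}_g\le\Gamma/4$ therefore has $J\ge J^\star-\Gamma/2$ in the YES case. In the NO case, every policy has $J\le J^\star-3\Gamma/4$. These two bounds do not depend on the Label Cover instance. The value $J$ of a given policy is computed by solving a linear system with $|\mathcal S_g|d^n$ unknowns, which takes polynomial time for fixed $d$ and $n$. This distinguishes the two cases. ∎

### C.4 Proof of Theorem 4.3

**Parameters.** Here $L=\ln A$. Fix $\zeta\in(0,1/(8H))$, to be chosen small in terms of $\gamma$ and $\xi$. Apply Theorem A.2 with $R$ the largest power of two that is at most $A$. In the NO case, $\mathrm{val}\le2A^{-(1-\zeta)}$.

Use the chained mode, and let the $\chi_b$ be distinct rows of a Hadamard matrix of order $D=R$. Then $2D\le d$. For $t\ge1$, $\kappa_t$ equals $1$ on a hit and $0$ on a miss, so $x_t\ge0$ throughout. Choose a rational $\delta$ with

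$$(1-4\zeta)\ln A\le k\delta^2/2\le(1-3\zeta)\ln A .$$

Taking $C$ large ensures that $\delta\le\zeta$.

**YES case.** A union bound over $2t$ edges shows that the honest policy has $\mathbb E[\kappa_tx_t]\ge(1-2t\zeta)\bar x_t$.

**NO case.** When $x_t=\delta$, the variable $\ln\Lambda$ of Lemma C.4 has mean

$$k\sum_{i\ge1}\frac{\delta^{2i}}{2i(2i-1)}\le\frac{k\delta^2}2(1+\delta^2)\le\Big(1-\frac{5\zeta}2\Big)\ln A .$$

Its variance is at most $k\operatorname{artanh}^2\delta\le2k\delta^2\le4\ln A$. Take $M=A^{1-2\zeta}$. Chebyshev's inequality and Lemmas C.3 and C.4 give, for $C$ large,

$$\Pr[\text{round }t\text{ is a hit and }x_t=\delta]\le2A^{-\zeta}+\frac{16}{\zeta^2\ln A}\le\zeta .$$

Every miss resets $x$ to $\delta$, so the first hit occurs with $x=\delta$. Hence round $t$ is a hit with probability at most $t\zeta$. Every policy thus has $\mathbb E[\kappa_tx_t]\le t\zeta\bar x_t$.

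**Conclusion.** The weights $\omega_t$ are geometric with ratio at most $\gamma$, so $\sum_tt^2\omega_t\le2H\sum_tt\omega_t$. By (4) and (5), the bounds on $J_\infty$ in the two cases differ by at least

$$\frac12\sum_t\omega_t(1-3t\zeta)\bar x_t\ \ge\ \frac\delta2\sum_t\omega_t(t-4\zeta t^2)\ \ge\ (1-8H\zeta)\sqrt{1-4\zeta}\,\sqrt{\frac{\ln A}{2k}}\,\sum_tt\,\omega_t .$$

Here $\omega_t=\gamma^{2t+1}$, so $\sum_tt\omega_t=\gamma^3H^2/(1+\gamma)^2$.

In the common-noise variant, take $W=(e_t,f_{t+1})$. The reward and the local transition of the update then occur in the same time step as the answer, and the next global state is $(v_{t+1},f_{t+1})$. Lemmas C.1–C.4 hold as stated, with $\omega_t=\gamma^t$. Now $\sum_tt\omega_t=\gamma H^2$.

In either model, Lemma C.1 gives $|J-J_\infty|\le2H^3/(Ck)\le\zeta\eta_k$ for $C$ large. For small enough $\zeta$, the separation between the two cases therefore exceeds the gap stated in the theorem. Evaluating the returned policy distinguishes them, as in Section C.3. ∎

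## D Proof of the Lower Bound for the Local Agents

Choose an integer $r>6/\xi$, and put $\zeta=1/r$ and $B=r^{r+2}$. Apply Theorem A.1, identify $\Sigma_V$ with the field $\mathbb F$ of order $2^\ell$, and use Construction 2. Let $\tau=\sqrt{1/n+1/|\mathbb F|}$.

Choose $\ell$ and $C_\xi$ large and $c_\xi$ small, depending only on $\xi$, so that the state and action spaces fit and

$$e^{-4c_0\ell}\le\zeta,\qquad B\,\big(\tau+1/|\mathbb F|+c_\xi\big)\le\zeta.\tag{8}$$

The value $J$ equals $\gamma^4H$ times the expected fraction of agents that are paid. Fix any profile, in which the local agents may use different policies. Let $\nu_i$ be the probability that $b_i=\phi_e(a_i)$ when agent $i$ is active, and let $\nu=\frac1n\sum_i\nu_i$. Each $\nu_i$ depends on the profile only through $\pi_i$, and it is computable in polynomial time.

**Lemma D.1.** *We have $\nu\le\mathrm{val}$.*

*Proof.* Given $(e,a_i,X_i,X_i')$, the pair $(p(X_i),p(X_i'))$ is uniform on $\mathbb F^2$. So the state of an active agent at time $2$ is independent of $(e,a_i)$. It follows that the law of $b_i$ given $(e,a_i)$ depends only on $v$. The law of $a_i$ given $e$ depends only on $u$. Thus $\nu_i$ is the value of a randomized labeling. ∎

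Let $N$ be the number of active agents. Let $\Phi(j)$ be the expected fraction paid when the active set is a uniform $j$-subset. Call an agent *correct* if both of its final points lie on the graph of $p$. With $j$ active agents, the expected fraction of correct agents is

$$\Phi_0(j)=1-(1-\nu)j/n .$$

Define the slack $\Psi(j)=\Phi_0(j)+\tau-\Phi(j)$. It includes the cost of any punishment by the global agent.

**Lemma D.2.** *We have $\Psi\ge0$. If $\mathrm{Gap}_g\le c_\xi\gamma^4H$, then $B\,\mathbb E\Psi(N)\le\zeta$.*

*Proof.* Let $\varphi_x$ be the fraction of agents with $X_i=x$. If $\hat p=p$, exactly the correct agents are paid. If $\hat p\ne p$, the two functions agree on at most one point, so the fraction paid is at most $\max_x\varphi_x$. The $X_i$ are independent and uniform, so

$$\mathbb E\max_x\varphi_x\le\Big(\mathbb E\sum_x\varphi_x^2\Big)^{1/2}\le\tau .$$

This proves $\Psi\ge0$.

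The global agent can deviate by interpolating the first points of the polled agents. Since $k\ge2$, this recovers $p$ with probability at least $1-1/|\mathbb F|$. The bound on $\mathrm{Gap}_g$ then gives $\mathbb E\Phi(N)\ge\mathbb E\Phi_0(N)-1/|\mathbb F|-c_\xi$. Now apply (8). ∎

**Lemma D.3.** *Let $\mathcal C$ be an independent uniform set of $\alpha n$ agents, where $\alpha\le1-\zeta$ or $\alpha=1$. Let $N'$ be the number of active agents outside $\mathcal C$. Then, for all $j$,*

$$\Pr[N'=j]\le(1+B\alpha)\Pr[N=j].$$

*Proof.* If $\alpha=1$, then $N'=0$, while $\Pr[N=0]\ge1/r$. So suppose $\alpha\le1-\zeta$.

Given $\theta=0$, both counts are zero. Given $\theta\ne0$, the probability that exactly $j$ of $n'$ fixed agents are active is

$$\int_0^1\binom{n'}j\theta^j(1-\theta)^{n'-j}\,r\theta^{r-1}\,d\theta=\binom{j+r-1}{r-1}\Big/\binom{n'+r}r,\qquad 0\le j\le n' .$$

Comparing $n'=(1-\alpha)n$ with $n'=n$, the ratio is at most $(1-\alpha)^{-r}$. On $[0,1-\zeta]$, this function of $\alpha$ has derivative at most $r\zeta^{-r-1}=B$. ∎

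*Proof of Theorem 4.4.* Suppose that the profile meets both bounds in the theorem. In the NO case, $\nu\le\zeta$ by Lemma D.1 and (8). We show that $\nu>\zeta$ in the YES case. Computing $\nu$ then distinguishes the two cases.

Assume instead that $\nu\le\zeta$, and let $\sigma$ satisfy every edge. Let a random set $\mathcal C$ as in Lemma D.3 deviate to $a_i=\sigma(u)$ and $b_i=\sigma(v)$.

From time $3$ on, each deviator has exactly the state it would have had if it were idle. The global agent's earlier actions have no effect. The set of active agents outside $\mathcal C$ has a permutation-invariant law, so it is uniform given its size. The expected fraction paid after the deviation is therefore $\mathbb E\Phi(N')$.

We have $\mathbb EN'=(1-\alpha)\mathbb EN$ and $\mathbb EN/n=(1-\zeta)\frac r{r+1}\ge(1-\zeta)^2$. By Lemmas D.2 and D.3,

$$\begin{aligned}\mathbb E\Phi(N')-\mathbb E\Phi(N)&=\alpha(1-\nu)\frac{\mathbb EN}n-\big(\mathbb E\Psi(N')-\mathbb E\Psi(N)\big)\\&\ge\alpha\big((1-\zeta)^3-B\,\mathbb E\Psi(N)\big)\ \ge\ \alpha(1-4\zeta).\end{aligned}$$

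Some fixed set $\mathcal C$ gains at least this average.

If $m\le(1-\zeta)n$ or $m=n$, take $\alpha=m/n$. Otherwise take $\alpha n=\lfloor(1-\zeta)n\rfloor$, which is at least $(1-2\zeta)n$ once $C_\xi\ge r$. In every case,

$$\mathrm{Gap}_m\ge(1-6\zeta)\gamma^4H\frac mn>(1-\xi)\gamma^4H\frac mn,$$

a contradiction. When $m=n$, all agents deviate to the same policy, so the argument also applies to the two-player game. ∎

## E Limitations and Future Work

Three quantitative gaps remain.

- When $L\ll\ln H$, our bounds on the global gap differ by a factor of order up to $1+(\ln H)/L$.
- In the original model, we determine the leading constant only to within a factor tending to $4$ as $\gamma\to1$. The loss arises because a round of Construction 1 takes two time steps and pays a reward in only one of them.
- With separate tolerances, the local threshold has order $m/n$, but we place its coefficient only between orders $H$ and $H^3\ln A$.

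Theorems 4.2 and 4.3 assume a population polynomially larger than the poll. This includes the choice $k=O(\log n)$ of [1], but it excludes $k$ comparable to $n$. All our lower bounds concern worst-case instances with many global states, and they rely on the policies being memoryless. We do not know how the threshold changes when agents are given a bounded amount of memory.
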